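# A Frobenius criterion for the oscillation of a viscosity extragradient algorithm for monotone split equilibrium problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrot, Rabbani, Khonchaliew and Dadashi proved the strong convergence of an extragradient algorithm for split equilibrium and fixed point problems that is steered by a $\rho$-contraction $h$. We determine for which $h$ this convergence can be improved to a square-sum estimate, assuming that the bifunctions are monotone and that $h$ acts on a closed convex subset of $\mathbb R^k$ with nonempty interior. The squared oscillations of the iterates over sufficiently long consecutive blocks are summable for all such problems if and only if the form $\omega=\langle x-h(x),dx\rangle$ satisfies $\omega\wedge d\omega=0$ almost everywhere. We measure the failure of this condition by a number $\tau\in[0,\rho]$. The sum over $N$ such blocks is $O(N^{2\tau/(1-\rho)})$. If $\tau>0$, it grows at least like $N^{\tau/28}$ for one fixed problem and suitable blocks. Every contraction satisfies the criterion when $k\le2$, whereas for $k\ge3$ a matrix satisfies it exactly when it is symmetric. The same criterion governs the quadratic variation of regularization paths of monotone variational inequalities.

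**MSC:** 47H09; 47J25; 65K15; 58A17

**Keywords:** Split equilibrium problem; Extragradient method; Viscosity approximation; Quadratic variation; Frobenius condition

## 1 Introduction

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $L:H_1\to H_2$ be a nonzero bounded linear operator. For a bifunction $f$ on $C$, write $EP(f)$ for the set of $z\in C$ with $f(z,x)\ge0$ for all $x\in C$. Given a bifunction $g$ on $D$ and nonexpansive mappings $T:C\to C$ and $S:D\to D$, the split equilibrium and fixed point problem asks for a point of

$$\Omega=\big(EP(f)\cap F(T)\big)\cap L^{-1}\big(EP(g)\cap F(S)\big), \tag{1.1}$$

where $F(\cdot)$ denotes the fixed point set.

In 2019, Petrot et al. [14] solved this problem by combining extragradient steps [1, 15] with Moudafi's viscosity step [13]. Their iterates converge strongly for every contraction $h:C\to C$. Their theorem gives no quantitative information, and they name further convergence analysis as a direction for research. In their experiments, $H_1=\mathbb R^k$ and $h$ is a randomly generated matrix. This raises the question of what the choice of one particular $h$, in one fixed dimension, does to the convergence.

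The benchmark is a constant $h$. In that case Halpern's argument [7] shows that the squared increments of the implicit regularization path have a bounded sum. The path therefore makes $O(\varepsilon^{-2})$ jumps of size $\varepsilon$, and this underlies Kohlenbach's rate of metastability [9]. Kohlenbach and Pinto [10] transferred such rates to general contractions by nesting them about $\log(1/\varepsilon)$ times; see [3] for recent work on Halpern-type schemes.

Sums of squared increments also occur in ergodic theory [8] and for Galerkin methods on nested subspaces. In the latter setting, Feischl [4] bounded the sum of $N$ terms by $O(N^{1-\delta})$ for linear problems (see also [6]), and Feischl and Niederkofler [5] treated nonlinear monotone equations. These bounds are expressed through stability constants. They do not identify the individual operators for which the sum stays bounded.

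In this paper we identify them for the algorithm of [14], with monotone bifunctions. Let $C\subset\mathbb R^k$ have nonempty interior. By Rademacher's theorem, for almost every $x\in C$ we may define

$$\tau(x)=\max\Big\{\tfrac12\big|\langle h'(x)u,v\rangle-\langle h'(x)v,u\rangle\big| : \|u\|,\|v\|\le1,\ \ u,v\perp x-h(x)\Big\}. \tag{1.2}$$

We call $\tau=\operatorname{ess\,sup}_{C}\tau(x)\in[0,\rho]$ the *twist* of $h$. It vanishes exactly when $\omega=\langle x-h(x),dx\rangle$ satisfies the Frobenius condition $\omega\wedge d\omega=0$ almost everywhere.

We show that the sum of the squared oscillations over $N$ sufficiently long blocks is $O(N^{2\tau/(1-\rho)})$. Conversely, for every $h$ with $\tau>0$, we construct one monotone problem and one sequence of such blocks for which the sum grows at least like $N^{\tau/28}$. No smoothness of $h$ is assumed. In particular, a nonsymmetric matrix of arbitrarily small norm destroys the square-sum estimate already in $\mathbb R^3$.

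The closest precedent for the lower bound is geometric. For a nonsymmetric affine $h$ on $\mathbb R^3$, the chain condition of Sect. 2 is locally a cone condition like the one defining vertical curves in the Heisenberg group. Antonelli and Young [2] constructed vertical curves of Hausdorff dimension greater than two. We need a construction that works for a merely Lipschitz form and gives an exponent proportional to $\tau$. It lifts a variant of Lévy's C curve [11] by a dyadic procedure in the spirit of Lyons and Victoir [12]. Our upper bound uses L. C. Young's device of deleting one point of a partition at a time [16].

Section 2 collects definitions and lemmas, and Sect. 3 proves the main theorems. Section 4 treats variational inequalities. Section 5 gives examples.

## 2 Preliminaries

From now on, $H_1=\mathbb R^k$, the set $C$ has nonempty interior, and $h:C\to C$ is a $\rho$-contraction with fixed point $o$ and twist $\tau$. The space $H_2$ is arbitrary. As in [14], we consider the following conditions:

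- (A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A2) $f$ is jointly weakly sequentially continuous;
- (A3) each $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- (A4) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, where $c_1,c_2>0$.

The corresponding constants for $g$ are $d_1,d_2$. We call problem (1.1) *monotone* if $\Omega\ne\emptyset$, both bifunctions satisfy (A1)–(A4), and $f(x,y)+f(y,x)\le0$ and $g(u,v)+g(v,u)\le0$ for all arguments.

The first lemma is the standard extragradient estimate; compare [1, 15].

**Lemma 2.1** *Assume (A3) and (A4). Let $y\in C$ and $\lambda>0$. Let $t$ and $z$ minimize $\lambda f(y,\cdot)+\frac12\|\cdot-y\|^2$ and $\lambda f(t,\cdot)+\frac12\|\cdot-y\|^2$ over $C$, respectively. Then, for all $p\in C$,*

$$\|z-p\|^2\le\|y-p\|^2-(1-2\lambda c_1)\|y-t\|^2-(1-2\lambda c_2)\|t-z\|^2+2\lambda f(t,p).$$

*Proof* Strong convexity of the two objectives gives

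$$\begin{aligned}\lambda f(y,z)+\tfrac12\|z-y\|^2&\ge\lambda f(y,t)+\tfrac12\|t-y\|^2+\tfrac12\|z-t\|^2,\\ \lambda f(t,p)+\tfrac12\|p-y\|^2&\ge\lambda f(t,z)+\tfrac12\|z-y\|^2+\tfrac12\|p-z\|^2.\end{aligned}$$

Add these inequalities and use (A4). □

Put $B=\mathrm{Id}-h$. This operator is $(1-\rho)$-strongly monotone and $2$-Lipschitz, and $Bo=0$. For $x,y\in C$, define

$$a(x,y)=\langle Bx,y-x\rangle,\qquad \sigma(x,y)=\int_0^1\langle B(x+t(y-x)),y-x\rangle\,dt.$$

Strong monotonicity yields

$$a(x,y)+\tfrac{1-\rho}{2}\|x-y\|^2\le\sigma(x,y)\le\langle By,y-x\rangle. \tag{2.1}$$

In particular, $\sigma(x,y)\le4r^2$ when $x$ and $y$ are within distance $r$ of $o$. For any $p_0,\dots,p_m\in C$, telescoping gives

$$a(p_0,p_m)=\sum_{i=1}^m a(p_{i-1},p_i)-\sum_{1\le i<j\le m}\langle Bp_i-Bp_{i-1},\,p_j-p_{j-1}\rangle. \tag{2.2}$$

**Definition 2.2** A finite or infinite sequence $\{p_i\}\subset C$ is a *chain* if $a(p_i,p_j)\ge0$ whenever $i<j$.

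Subsequences of chains are chains. If $Q_0\supset Q_1\supset\cdots$ are nonempty closed convex subsets of $C$, then the points $p_i=P_{Q_i}h(p_i)$ form a chain, where $P$ denotes the metric projection. Every chain arises in this way: take for $Q_i$ the closed convex hull of $\{p_j:j\ge i\}$.

For a chain and $i<j$, we have $(1-\rho)\|p_i-o\|^2\le\langle Bp_i,p_i-o\rangle\le\langle Bp_i,p_j-o\rangle$. Hence

$$\|p_j-o\|\ge\tfrac{1-\rho}{2}\|p_i-o\|. \tag{2.3}$$

Below, $K$ and $c$ denote positive constants whose values may change.

**Lemma 2.3** *Let $x,y,z$ be a chain with $y\ne o$, and put $\Sigma=\sigma(x,y)+\sigma(y,z)$. Then*

$$\Sigma-\sigma(x,z)\le\frac{\tau}{1-\rho}\,\Sigma+K\frac{\Sigma^{3/2}}{\|By\|},$$

*where $K$ depends only on $\rho$.*

*Proof* First let $x,y,z\in C$ be arbitrary. Put $u=y-x$, $v=z-y$ and $\xi=x+su+tv$ for $0\le t\le s\le1$. By Fubini's theorem, for almost every triple the derivative $B'(\xi)$ exists and $\tau(\xi)\le\tau$ for almost every $(s,t)$. For these triples, Green's formula gives

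$$\Sigma-\sigma(x,z)=\iint_{0\le t\le s\le1}\big(\langle B'(\xi)u,v\rangle-\langle B'(\xi)v,u\rangle\big)\,ds\,dt.$$

The integrand is a skew form of norm at most $2$, evaluated at $(u,v)$. Thus

$$\Sigma-\sigma(x,z)\le\|u\|\|v\|. \tag{2.4}$$

If the triangle avoids $o$, split $u$ and $v$ into components parallel and orthogonal to $B\xi$. This gives

$$\Sigma-\sigma(x,z)\le\tau\|u\|\|v\|+\max_\xi\frac{|\langle B\xi,u\rangle|\,\|v\|+|\langle B\xi,v\rangle|\,\|u\|}{\|B\xi\|}. \tag{2.5}$$

By continuity, (2.4) holds for all triples, and (2.5) holds for all triangles avoiding $o$.

Now let $x,y,z$ be a chain and put $d=\|u\|+\|v\|$. By (2.1), $\|u\|\|v\|\le\Sigma/(1-\rho)$ and $d^2\le K\Sigma$. If $\|By\|\le4d$, the assertion follows from (2.4). Otherwise $\|B\xi\|\ge\|By\|/2$ on the triangle, and

$$|\langle B\xi,u\rangle|\le a(x,y)+2d^2\le K\Sigma,\qquad|\langle B\xi,v\rangle|\le a(y,z)+2d^2\le K\Sigma.$$

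The assertion then follows from (2.5). □

## 3 Main results

We first recall the algorithm. We then prove upper and lower bounds for chains and transfer both to its iterates.

**Algorithm 3.1** ([14]) Fix $x_1\in C$ and control sequences with the following properties. The sequences $\{\lambda_n\}$, $\{\mu_n\}$, $\{\delta_n\}$ and $\{\beta_n\}$ lie in compact subsets of

$$\Big(0,\frac1{2\max\{c_1,c_2\}}\Big),\quad\Big(0,\frac1{2\max\{d_1,d_2\}}\Big),\quad\Big(0,\frac1{\|L\|^2}\Big),\quad(0,1),$$

respectively. Moreover, $0<\alpha_n<1/(2-\rho)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Compute

$$\begin{cases}s_n=P_D(Lx_n),\\ u_n=\arg\min_{u\in D}\{\mu_ng(s_n,u)+\frac12\|u-s_n\|^2\},\\ v_n=\arg\min_{u\in D}\{\mu_ng(u_n,u)+\frac12\|u-s_n\|^2\},\\ y_n=P_C(x_n+\delta_nL^*(Sv_n-Lx_n)),\\ t_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-y_n\|^2\},\\ z_n=\arg\min_{y\in C}\{\lambda_nf(t_n,y)+\frac12\|y-y_n\|^2\},\\ w_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)w_n.\end{cases}$$

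By [14, Theorem 3.2], if $f$ and $g$ satisfy (A1)–(A4) and $\Omega\neq\emptyset$, then $x_n$ converges to the point $q=P_\Omega h(q)$.

**Theorem 3.2** *Let $h$ be a $\rho$-contraction, with twist $\tau$, of a closed convex set $C\subset\mathbb R^k$ with nonempty interior. Put $\gamma=2\tau/(1-\rho)$.*

(i) *Every chain $p_0,\dots,p_N$ within distance $R$ of $o$ satisfies*
$$\sum_{i=1}^N\sigma(p_{i-1},p_i)\le KR^2N^{\gamma},$$
*where $K$ depends only on $k$ and $\rho$.*

(ii) *If $\tau>0$, there are a bounded infinite chain $\{p_i\}$ and $c>0$ such that, for all large $N$,*
$$\sum_{i=1}^N\|p_i-p_{i-1}\|^2\ge cN^{\tau/28}.$$

*Proof of* (i) Each term is at most $4R^2$, so we may assume $\gamma<1$.

We first consider chains in a shell

$$\tfrac{1-\rho}{4}\,r\le\|p-o\|\le r. \tag{3.1}$$

Let $V(N)$ be the supremum of $r^{-2}\sum_{i=1}^N\sigma(p_{i-1},p_i)$ over all $r>0$ and all such chains. Then $V(N)\le4N$. Also, $V$ is nondecreasing, because points may be repeated.

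For $j\ge i$, (2.1) and the chain property give

$$\sigma(p_{i-1},p_i)\le\langle Bp_i,p_j-p_{i-1}\rangle\le2r\|p_j-p_{i-1}\|.$$

So the initial points of the steps with $\sigma\ge\varepsilon r^2$ are $\varepsilon r/2$-separated. For $\varepsilon\le1$ there are at most $K\varepsilon^{-k}$ of them, whence $V(N)\le\varepsilon N+K\varepsilon^{-k}$. Taking $\varepsilon=N^{-1/(k+1)}$, we obtain

$$V(N)/N\le KN^{-1/(k+1)}. \tag{3.2}$$

If $N\ge2$, some two adjacent steps have total $\sigma$-value at most $2r^2V(N)/(N-1)$. Delete their common point. Lemma 2.3, (3.1) and (3.2) show that

$$V(N)\le V(N-1)+V(N)\Big(\frac\gamma N+KN^{-1-1/(2k+2)}\Big).$$

The bracket is at most $1/2$ for $N\ge N_0(k,\rho)$. For these $N$,

$$V(N)\le V(N-1)\exp\Big(\frac\gamma N+KN^{-1-1/(2k+2)}\Big),$$

and therefore $V(N)\le KN^\gamma$.

For a general chain, put $m_j=\max_{i\le j}\|p_i-o\|$. For $r=2^{-l}R$, the indices $j$ with $r/2<m_j\le r$ are consecutive, and their points satisfy (3.1) by (2.3). The steps ending at these indices contribute at most $r^2(V(N)+4)$. Steps ending at an index with $m_j=0$ contribute nothing. Summing over $l\ge0$ proves (i).

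*Proof of* (ii) We divide the construction into five steps.

*Step 1. A normal form.* By the theorems of Lusin and Egorov, there is a compact set $E\subset\operatorname{int}C\setminus\{o\}$ of positive measure with three properties:

- $\tau(x)\ge(1+\rho)\tau/2$ on $E$;
- the restriction of $B'$ to $E$ is continuous;
- $By-Bx-B'(x)(y-x)=o(\|y-x\|)$ as $y\to x$ in $C$, uniformly in $x\in E$.

Let $\bar x\in E$ be a density point of $E$, and put $M=B'(\bar x)$. The maximum in (1.2) at $\bar x$ is attained at an orthonormal pair spanning a plane $\Pi\perp B\bar x$. In this basis, the form $\langle Mu,v\rangle$ on $\Pi$ has a positive definite symmetric part $M_s$, and its determinant is $\det M_s+\tau(\bar x)^2\le(1+\rho)^2$.

Choose a suitably oriented and scaled basis in which $M_s$ becomes a multiple of the identity. This gives a real-linear isomorphism $J:\mathbb C\to\Pi$ such that

$$\langle MJ\zeta,J\zeta'\rangle=\operatorname{Re}\big(e^{\mathrm i\theta}\zeta\overline{\zeta'}\big),\qquad \sin\theta=\frac{\tau(\bar x)}{\sqrt{\det M_s+\tau(\bar x)^2}}\ge\frac\tau2, \tag{3.3}$$

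with $0<\theta<\pi/2$.

*Step 2. Planar increments.* Define $\eta\in(0,\theta)$ by $\sin\eta=\frac1{20}\sin\theta$. Put

$$\varphi=\frac\pi4+\frac\eta2,\qquad r=\frac1{2\cos\varphi},\qquad b=2r^2-1.$$

Then $2r^2=1/(1-\sin\eta)$. It follows that $b=2r^2\sin\eta$, that $1/\sqrt2<r<3/4$, and that

$$\gamma_0:=\log_2(2r^2)\ge\frac{\sin\eta}{\ln2}\ge\frac{\tau}{40\ln 2}>\frac\tau{28}. \tag{3.4}$$

Let $\varepsilon>0$ be small. Denote the left and right halves of a closed dyadic interval $I\subset[0,1]$ by $I^-$ and $I^+$. Define

$$\zeta_{[0,1]}=\varepsilon,\qquad\zeta_{I^\pm}=re^{\pm\mathrm i\varphi}\zeta_I,\qquad\ell_I=|\zeta_I|.$$

Thus $\zeta_{I^-}+\zeta_{I^+}=\zeta_I$, and $\ell_I=\varepsilon r^n$ when $I$ has length $2^{-n}$. Since $\sin(\theta-\eta)\ge\sin\theta-\sin\eta=19\sin\eta$, (3.3) gives

$$\langle MJ\zeta_{I^-},J\zeta_{I^+}\rangle=r^2\ell_I^2\sin(\theta-\eta)\ge\tfrac{19}2\,b\,\ell_I^2. \tag{3.5}$$

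*Step 3. Lifting to $C$.* In this step and the next, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform in the dyadic intervals and in the starting point $\xi$ introduced below.

Put $\nu=B\bar x/\|B\bar x\|^2$. Fix a closed ball $U\subset C$ about $\bar x$ on which $\langle Bx,\nu\rangle\ge1/2$. For $x\in U$, $\zeta\in\mathbb C$ and $w\in\mathbb R$, let

$$\Lambda(x;\zeta,w)=J\zeta+\frac{w-\langle Bx,J\zeta\rangle}{\langle Bx,\nu\rangle}\,\nu.$$

This vector is Lipschitz in $x$, with constant $O(|\zeta|+|w|)$. Since $J\zeta\perp B\bar x$, it satisfies

$$\langle Bx,\Lambda\rangle=w,\qquad\|\Lambda-J\zeta\|=O\big(|w|+\|x-\bar x\|\,|\zeta|\big). \tag{3.6}$$

For $\|\xi-\bar x\|\le\varepsilon$, define $X=X_\xi$ on the dyadic rationals as follows. Start with $X(0)=\xi$ and $X(1)=\xi+\Lambda(\xi;\varepsilon,8\varepsilon^2)$. For a dyadic interval $I=[s,t]$, put

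$$X\Big(\frac{s+t}2\Big)=\frac{X(s)+X(t)}2+\Lambda\Big(X(s);\ \zeta_{I^-}-\frac{\zeta_I}2,\ 4b\ell_I^2\Big). \tag{3.7}$$

As long as the points stay in $U$, the corrections in generation $n$ are $O(\varepsilon r^n)$. By induction, for small $\varepsilon$, all points are within $O(\varepsilon)$ of $\bar x$ and do stay in $U$. The piecewise linear interpolants converge uniformly to a continuous curve $X:[0,1]\to U$.

Write $\Delta_I=X(t)-X(s)$. By (3.6) and (3.7),

$$\Delta_{I^\pm}-J\zeta_{I^\pm}=\tfrac12(\Delta_I-J\zeta_I)+O(\varepsilon\ell_I).$$

The initial error is $O(\varepsilon^2)$ and $r>1/2$. Therefore

$$\Delta_I=J\zeta_I+O(\varepsilon\ell_I),\qquad\operatorname{diam}X(I)=O(\ell_I). \tag{3.8}$$

We next choose $\xi$ so that the curve spends positive time in $E$. Let $l_n$ be the largest Lipschitz constant of the maps $\xi\mapsto X_\xi(t)-\xi$ for $t\in2^{-n}\mathbb Z\cap[0,1]$. Then

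$$l_0=O(\varepsilon),\qquad l_{n+1}\le l_n+O(\varepsilon r^n)(1+l_n),$$

so $\sup_n l_n\le1/2$ for small $\varepsilon$. Hence, for every $t\in[0,1]$, the map $\xi\mapsto X_\xi(t)$ has a $2$-Lipschitz inverse on its image. That image lies within $O(\varepsilon)$ of the density point $\bar x$. Consequently, $\{\xi:X_\xi(t)\notin E\}$ has measure $o(\varepsilon^k)$, uniformly in $t$. By Fubini's theorem, for every small $\varepsilon$ we can choose $\xi$ so that

$$G=\{t\in[0,1]:X_\xi(t)\in E\}$$

has positive measure.

*Step 4. The chain property.* Call a dyadic interval *good* if it meets $G$. Call it *regular* if it is $[0,1]$ or a half of a good interval. The interval $[0,1]$ is good, and every good interval is regular.

For $I=[s,t]$, write $\Delta^B_I=BX(t)-BX(s)$ and $a_I=a(X(s),X(t))$. If $I$ is regular, then $X(I)$ lies within $O(\ell_I)$ of a point of $E$ at which $B'=M+o(1)$. Uniform differentiability and (3.8) give $\Delta_I^B=MJ\zeta_I+o(\ell_I)$. In view of (3.3) and (3.5), we can now fix $\varepsilon$ so small that $\|\Delta_I\|\ge c\ell_I$ for all $I$, and

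$$\langle\Delta^B_{I^-},\Delta_{I^+}\rangle\ge8b\ell_I^2\quad(I\text{ good}),\qquad|\langle\Delta_I^B,\Delta_{I'}\rangle|\le\tfrac87\ell_I\ell_{I'}\quad(I,I'\text{ regular}). \tag{3.9}$$

By construction, $a_{[0,1]}=8\varepsilon^2$ and $a_{I^-}=\frac12a_I+4b\ell_I^2$. For good $I$, (2.2) and (3.9) yield

$$a_{I^+}=a_I-a_{I^-}+\langle\Delta^B_{I^-},\Delta_{I^+}\rangle\ge\tfrac12a_I+4b\ell_I^2.$$

Since $4+4b=8r^2$, induction shows that

$$a_I\ge8\ell_I^2\quad\text{for every regular }I. \tag{3.10}$$

Let $s<t$ each be an endpoint of a good interval. Partition $[s,t]$ into its maximal dyadic subintervals $I_1,\dots,I_m$, and put $\ell_i=\ell_{I_i}$. Unless $I_i=[0,1]$, its parent contains $s$ or $t$ in its interior. The parent then contains a good interval with that endpoint, so it is good. Thus every $I_i$ is regular, and each generation occurs at most twice.

Arranging the $\ell_i$ in decreasing order, we find

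$$\sum_{i<j}\ell_i\ell_j\le\Big(1+\frac{2r}{1-r}\Big)\sum_i\ell_i^2\le7\sum_i\ell_i^2.$$

Now (2.2), (3.9) and (3.10) give

$$a(X(s),X(t))\ge8\sum_i\ell_i^2-\tfrac87\sum_{i<j}\ell_i\ell_j\ge0.$$

Hence $X$ maps every increasing sequence of endpoints of good intervals to a chain.

*Step 5. Counting.* Let $t^*\in(0,1)$ be a density point of $G$. By (3.4), there is an integer $m\ge2$ with $\gamma_0-1/m\ge\tau/28$. For all $j$ beyond some $j_0$, the interval $[t^*-2^{-j},t^*-2^{-j-1}]$ contains at least $2^{mj-j-3}$ good intervals of length $2^{-mj}$. List the endpoints of all these intervals, for all $j\ge j_0$, in increasing order. Their images under $X$ form a bounded chain $\{p_i\}$.

The endpoints up to stage $j$ are multiples of $2^{-mj}$, so they account for at most $2^{mj}$ steps. For $2^{mj}\le N<2^{m(j+1)}$, stage $j$ alone gives

$$\sum_{i=1}^N\|p_i-p_{i-1}\|^2\ge c\,2^{mj-j}r^{2mj}=c\,2^{mj(\gamma_0-1/m)}\ge c'N^{\tau/28}.\qquad\square$$

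We return to the algorithm. Call a sequence of integers $2\le n_0<n_1<\cdots$ *sparse* if, for every $j$,

$$n_{j+1}\ge n_j^2,\qquad\sum_{n=n_j}^{n_{j+1}-1}\alpha_n\ge1,\qquad\alpha_n\le n_j^{-2}\ \text{ for all }n\ge n_{j+1}. \tag{3.11}$$

Given $n_j$, these conditions hold for every sufficiently large $n_{j+1}$. For the choice $\alpha_n=1/(n+2)$ used in [14], it suffices that $n_0\ge4$ and $n_{j+1}\ge n_j^2$. Put

$$\operatorname{osc}_j=\max\{\|x_n-x_{n'}\|:n_j\le n,n'\le n_{j+1}\}.$$

**Theorem 3.3** *Let $C$, $h$, $\tau$ and $\gamma$ be as in Theorem 3.2. Fix $L$, the constants $c_1,c_2,d_1,d_2$, the point $x_1$ and the control sequences of Algorithm 3.1.*

(i) *For every monotone problem, every sparse sequence and every $N\ge1$,*
$$\sum_{j=0}^{N-1}\operatorname{osc}_j^2\le KR^2N^\gamma,\qquad R=\max\Big\{\|x_1-q\|,\frac{\|h(q)-q\|}{1-\rho}\Big\}.$$
*The constant $K$ depends only on $k,\rho,\|L\|,c_1,c_2,d_1,d_2$ and the control sequences.*

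(ii) *If $\tau>0$, there are a monotone problem with $D=H_2$, $g=0$ and $T,S$ the identity mappings, a sparse sequence, and $c>0$ such that*
$$\sum_{j=0}^{N-1}\|x_{n_{j+1}}-x_{n_j}\|^2\ge cN^{\tau/28}\quad\text{for all large }N.$$

*Consequently, $\sum_j\operatorname{osc}_j^2<\infty$ for all monotone problems and all sparse sequences if and only if $\omega\wedge d\omega=0$ almost everywhere on $C$.*

*Proof of* (i) If $R=0$, the iterates are constant. Otherwise, rescale both spaces by $1/R$ and the bifunctions by $1/R^2$, so that $R=1$. This preserves $\tau$ and all the constants.

Let $Z=\{x\in C:\|x-q\|\le1\}$. Then $h(Z)\subset Z$, so $o\in Z$. The estimates (3.1)–(3.9) of [14] and induction show that $x_n,y_n,z_n,Tz_n,w_n\in Z$, and that $Lx_n,s_n,v_n,Sv_n$ are within $\|L\|$ of $Lq$. Lemma 2.1, applied at $q$ and at $Lq$, also bounds $\|y_n-t_n\|$ and $\|s_n-u_n\|$ by $K$.

*Step 1. Comparing two iterates.* Define the residual $e_n\ge0$ by

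$$\begin{aligned}e_n^2={}&\|Lx_n-s_n\|^2+\|s_n-u_n\|^2+\|u_n-v_n\|^2+\|Sv_n-Lx_n\|^2\\&+\|y_n-t_n\|^2+\|t_n-z_n\|^2+\|x_n-Tz_n\|^2.\end{aligned}$$

We claim that there is $c_0>0$, with the same dependence as $K$, such that

$$\|w_n-x_m\|^2\le\|x_n-x_m\|^2-c_0e_n^2+Ke_m\quad\text{for all }n,m. \tag{3.12}$$

The points $y_m,t_m,z_m,Tz_m$ are within $Ke_m$ of $x_m$. The points $s_m,u_m,v_m,Sv_m$ are within $Ke_m$ of $Lx_m$. Exchanging two points of the same group therefore changes any squared distance below by at most $Ke_m$.

Lemma 2.1 at step $m$ gives

$$2\lambda_mf(t_m,t_n)\ge\|z_m-t_n\|^2-\|y_m-t_n\|^2\ge-Ke_m.$$

By monotonicity, $f(t_n,t_m)\le Ke_m$. Likewise $g(u_n,u_m)\le Ke_m$. Up to an additive error $Ke_m$, we now have

$$\begin{aligned}\|s_n-Lx_m\|^2&\le\|Lx_n-Lx_m\|^2-\|Lx_n-s_n\|^2,\\ \|Sv_n-Lx_m\|^2&\le\|s_n-Lx_m\|^2-c\big(\|s_n-u_n\|^2+\|u_n-v_n\|^2\big),\\ \|y_n-x_m\|^2&\le\|x_n-x_m\|^2+\delta_n\big(\|Sv_n-Lx_m\|^2-\|Lx_n-Lx_m\|^2\big)-c\|Sv_n-Lx_n\|^2,\\ \|Tz_n-x_m\|^2&\le\|y_n-x_m\|^2-c\big(\|y_n-t_n\|^2+\|t_n-z_n\|^2\big),\\ \|w_n-x_m\|^2&\le\beta_n\|x_n-x_m\|^2+(1-\beta_n)\|Tz_n-x_m\|^2-c\|x_n-Tz_n\|^2.\end{aligned}$$

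The first line is the projection inequality at $s_m\in D$. The second and fourth follow from nonexpansiveness and Lemma 2.1 with $p=u_m$ and $p=t_m$. The third and fifth follow by expanding squares, using the nonexpansiveness of $P_C$ in the third. Together they prove (3.12). The same computation gives (3.12) with $x_m$ replaced by $q$ and $e_m$ by $0$.

*Step 2. A chain that the iterates follow.* Call $m$ *quiet* if $c_0e_m^2\le24\alpha_m$. Let $Q_j\subset Z$ be the closed convex hull of $q$ and the points $x_m$ with $m\ge n_j$ quiet. The points $p_j=P_{Q_j}h(p_j)$ form a chain. Put $\sigma_j=\sigma(p_j,p_{j+3})$.

Fix $j\ge1$, let $n_j\le n<n_{j+1}$, and write $p=p_{j+3}$. By (3.11), every quiet $m\ge n_{j+3}$ has $e_m\le Kn_{j+1}^{-2}$. The function $\|w_n-\cdot\|^2-\|x_n-\cdot\|^2$ is affine, so (3.12) extends to the convex hull:

$$\|w_n-p\|^2\le\|x_n-p\|^2-c_0e_n^2+Kn_{j+1}^{-2}.$$

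Expand $x_{n+1}=w_n+\alpha_n(h(x_n)-w_n)$ and use $\|w_n-x_n\|\le e_n$. We obtain

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|w_n-p\|^2+2\alpha_na(x_n,p)+8\alpha_ne_n+4\alpha_n^2\\&\le\|x_n-p\|^2-\tfrac{c_0}2e_n^2+2\alpha_na(x_n,p)+K(\alpha_n^2+n_{j+1}^{-2}).\end{aligned} \tag{3.13}$$

*Case 1.* Suppose that $n$ is not quiet. Then $\frac{c_0}2e_n^2\ge12\alpha_n$. Since $a(x_n,p)\le4$ and $\|x_n-p\|\le2$,

$$-\tfrac{c_0}2e_n^2+2\alpha_na(x_n,p)\le-\alpha_n\|x_n-p\|^2.$$

*Case 2.* Suppose that $n$ is quiet. Then $x_n\in Q_j$, so $a(p_j,x_n)\ge0$. Using (2.1), we get

$$\begin{aligned}a(x_n,p)&=-\langle Bx_n-Bp,x_n-p\rangle+\langle Bp-Bp_j,p-x_n\rangle+a(p_j,p)-a(p_j,x_n)\\&\le-\tfrac{1-\rho}2\|x_n-p\|^2+K\sigma_j.\end{aligned}$$

Since $\alpha_n\le n_{j-1}^{-2}\le2^{-j}$, in both cases (3.13) becomes

$$\|x_{n+1}-p\|^2\le\big(1-(1-\rho)\alpha_n\big)\|x_n-p\|^2+K\alpha_n(\sigma_j+2^{-j})+Kn_{j+1}^{-2}.$$

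*Step 3. Summation.* Put $b_j=\|x_{n_j}-p_{j+3}\|$. Iterating the last inequality through the block and using (3.11), we find

$$\begin{aligned}\operatorname{osc}_j^2&\le4b_j^2+K(\sigma_j+2^{-j}),\\ b_{j+1}&\le e^{-(1-\rho)/2}\,b_j+K(\sigma_j+2^{-j})^{1/2}+\|p_{j+4}-p_{j+3}\|.\end{aligned}$$

Apply Theorem 3.2(i) to $\{p_j\}$ and to its three subsequences with indices in a fixed class modulo $3$. With (2.1), this gives

$$\sum_{j=1}^N\big(\sigma_j+\|p_{j+4}-p_{j+3}\|^2\big)\le KN^\gamma.$$

Since $e^{-(1-\rho)/2}<1$ and $b_1\le2$, the triangle inequality in $\ell^2$ yields $\sum_{j=1}^Nb_j^2\le KN^\gamma$. Together with $\operatorname{osc}_0\le2$, this proves (i).

*Proof of* (ii) Take the chain $\{p_j\}$ of Theorem 3.2(ii), and let $Q_j$ be the closed convex hull of $\{p_i:i\ge j\}$. These sets are compact and decreasing, and $p_j=P_{Q_j}h(p_j)$. For positive weights with $\sum\kappa_i\le2\min\{c_1,c_2\}$, put

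$$A_j=\sum_{i=0}^j\kappa_i(\mathrm{Id}-P_{Q_i}),\qquad A=\sum_{i=0}^\infty\kappa_i(\mathrm{Id}-P_{Q_i}). \tag{3.14}$$

These operators are monotone and $2\min\{c_1,c_2\}$-Lipschitz. Hence $f(x,y)=\langle Ax,y-x\rangle$ and $f_j(x,y)=\langle A_jx,y-x\rangle$ are monotone and satisfy (A1)–(A4).

The operator $A_j$ vanishes on $Q_j$, and

$$\langle A_jx,x-p\rangle\ge\sum_{i\le j}\kappa_i\operatorname{dist}(x,Q_i)^2\quad\text{for }p\in Q_j.$$

Thus $EP(f_j)=Q_j$. In the same way, $EP(f)=\bigcap_jQ_j\ne\emptyset$.

We choose the weights and times inductively. Once $\kappa_0,\dots,\kappa_j$ are fixed, the iterates for $f_j$ converge to $p_j$, by [14, Theorem 3.2]. Choose $n_j$ large enough to meet the sparsity conditions and to bring the $n_j$th of these iterates within $2^{-j-1}$ of $p_j$.

For $f$, the inner steps reduce to $y_n=x_n$, $t_n=P_C(x_n-\lambda_nAx_n)$ and $z_n=P_C(x_n-\lambda_nAt_n)$. Moreover,

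$$\|Ax-A_jx\|\le\Big(\|x\|+\sup_i\|p_i\|\Big)\sum_{i>j}\kappa_i. \tag{3.15}$$

So there is $\varepsilon_j>0$ such that the $n_j$th iterates for $f$ and $f_j$ differ by at most $2^{-j-1}$ whenever $\sum_{i>j}\kappa_i\le\varepsilon_j$. We impose $\kappa_i\le2^{-i}\varepsilon_j$ for all $i>j$. Each weight is subject to only finitely many such conditions.

The resulting iterates for $f$ satisfy $\|x_{n_j}-p_j\|\le2^{-j}$ for every $j$. Assertion (ii) now follows from Theorem 3.2(ii). □

**Remark 3.4** If $\tau=0$, then for a monotone problem at most $KR^2\varepsilon^{-2}$ blocks of a sparse sequence have oscillation at least $\varepsilon$. For the problem in (ii), this count is not $O(\varepsilon^{-2})$, since such a bound would make the sum over $N$ blocks $O(\log N)$. Hölder's inequality also shows that, for this problem, $\sum_j\|x_{n_{j+1}}-x_{n_j}\|^s=\infty$ whenever $2\le s<2/(1-\tau/28)$.

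## 4 Application to variational inequality problems

For a continuous monotone operator $A:C\to\mathbb R^k$, let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For $t>0$, strong monotonicity makes $VI(C,A+tB)$ a single point $p(t)$. This regularization path is the implicit counterpart of the viscosity iteration. For it, no sparsity condition is needed.

**Theorem 4.1** *Let $C$, $h$, $\tau$ and $\gamma$ be as in Theorem 3.2.*

(i) *If $A$ is continuous and monotone and $q\in VI(C,A)$, then for all $t_0>\dots>t_N>0$,*
$$\sum_{j=1}^N\|p(t_j)-p(t_{j-1})\|^2\le K\|q-o\|^2N^\gamma,$$
*where $K$ depends only on $k$ and $\rho$.*

(ii) *If $\tau>0$, there are a Lipschitz monotone operator $A$ with $VI(C,A)\ne\emptyset$, a sequence $t_j\downarrow0$ and $c>0$ such that this sum is at least $cN^{\tau/28}$ for all large $N$.*

*Thus the paths of all solvable continuous monotone variational inequalities on $C$ have finite quadratic variation if and only if $\tau=0$.*

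*Proof* Put $p(0)=q$ and let $t>s\ge0$. Adding the two variational inequalities and using the monotonicity of $A$ gives

$$t\,a(p(t),p(s))+s\,a(p(s),p(t))\ge0.$$

Since $a(y,x)\le-a(x,y)$, it follows that $a(p(t),p(s))\ge0$. Hence $p(t_0),\dots,p(t_N),q$ is a chain. By (2.3), it lies within $2\|q-o\|/(1-\rho)$ of $o$. Theorem 3.2(i) and (2.1) prove (i).

For (ii), use the operators (3.14), and let $p^j(t)$ be the path of $A_j$. By the preceding argument, this path is bounded and $a(p^j(t),p_j)\ge0$. Any cluster point $\bar p$ as $t\to0$ lies in $VI(C,A_j)=Q_j$. Thus $a(\bar p,p_j)\ge0$ and $a(p_j,\bar p)\ge0$, and strong monotonicity forces $\bar p=p_j$.

We can therefore choose $t_j$, with $t_j<t_{j-1}/2$ if $j\ge1$, such that $\|p^j(t_j)-p_j\|\le2^{-j-1}$. Strong monotonicity of $A+t_jB$ gives

$$\|p(t_j)-p^j(t_j)\|\le\frac{\|(A-A_j)p^j(t_j)\|}{(1-\rho)t_j}.$$

By (3.15), the later weights can be restricted as before to make the right-hand side at most $2^{-j-1}$. Then $\|p(t_j)-p_j\|\le2^{-j}$ for all $j$, and Theorem 3.2(ii) applies. □

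## 5 Examples

*Example 5.1* If $k\le2$, the orthogonal complement of $Bx\neq0$ has dimension at most one, so every skew form vanishes on it. Hence $\tau=0$ for every contraction. In any dimension, $\tau=0$ when $h$ is a gradient.

Gradients are not the only examples in higher dimensions. On the unit ball, $h(x)=\frac14(1+x^{(1)})x$ is a $\frac34$-contraction, where $x^{(i)}$ denotes the $i$th coordinate. It is not a gradient for $k\ge2$. However, $Bx$ is parallel to $x$, and $\langle h'(x)u,v\rangle=\frac14(1+x^{(1)})\langle u,v\rangle$ for $u,v\perp x$. So $\tau=0$.

*Example 5.2* Let $k\ge3$ and let $h$ be affine with linear part $H$. A nonzero skew form on $\mathbb R^k$ can vanish on a hyperplane only if its matrix has rank two and the normal of the hyperplane lies in the range of that matrix. Since $B$ is an invertible affine map, $Bx$ lies outside any given plane for almost every $x$. Therefore $\tau=0$ if and only if $H=H^{\mathsf T}$.

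The experiments in [14] use $C=[-5,5]^k$ with $k\in\{5,10,20,50\}$ and a matrix $h$ with random entries in $(0,1/k)$. If the entries are independent and continuously distributed, then $\tau>0$ almost surely. With such an $h$, the square-sum estimate fails for the monotone bifunction built from (3.14). Replacing the matrix by its symmetric part restores the estimate for all monotone problems.

*Example 5.3* On $[-5,5]^2$, the contraction $h(x)=\rho(x^{(2)},-x^{(1)})$ has twist $0$. On $[-5,5]^3$, consider $h(x)=\rho(x^{(2)},-x^{(1)},0)$ with $0<\rho<1$. Here $\tau(x)$ is continuous away from the origin and equals $\rho$ on the third coordinate axis, so $\tau=\rho$. Adding one coordinate thus turns a bounded sum into one that can grow at least like $N^{\rho/28}$.

By Theorem 3.3(i), no $\rho$-contraction in any finite dimension has an exponent above $2\rho/(1-\rho)$. As $\rho\to0$, the worst possible order of the exponent is therefore attained already in $\mathbb R^3$.

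## 6 Conclusions

For monotone problems on a closed convex subset of $\mathbb R^k$ with nonempty interior, the convergence theorem of [14] can be strengthened to square summability of the oscillations over sparse blocks exactly when $\langle x-h(x),dx\rangle$ satisfies the Frobenius condition almost everywhere. Otherwise the worst-case sum grows polynomially, with an exponent between $\tau/28$ and $\min\{1,2\tau/(1-\rho)\}$. We have not determined the exact exponent when $\tau>0$. The counterexamples belong to the pseudomonotone class of [14], whereas our upper bound for the algorithm is proved only for monotone bifunctions.

## References

1. Anh, P.N.: A hybrid extragradient method extended to fixed point problems and equilibrium problems. Optimization **62**, 271–283 (2013)
2. Antonelli, G., Young, R.: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
3. Dumitru, N., Leuştean, L.: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798 (2026)
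4. Feischl, M.: Inf-sup stability implies quasi-orthogonality. Math. Comput. **91**, 2059–2094 (2022)
5. Feischl, M., Niederkofler, D.: Quasi-orthogonality is a geometric property. arXiv:2611.25919 (2026)
6. Gantumur, T.: Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265 (2026)
7. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
8. Jones, R.L., Ostrovskii, I.V., Rosenblatt, J.M.: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. **16**, 267–305 (1996)
9. Kohlenbach, U.: On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**, 2764–2795 (2011)
10. Kohlenbach, U., Pinto, P.: Quantitative translations for viscosity approximation methods in hyperbolic spaces. J. Math. Anal. Appl. **507**, 125823 (2022)
11. Lévy, P.: Les courbes planes ou gauches et les surfaces composées de parties semblables au tout. J. Éc. Polytech., 227–247, 249–291 (1938)
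12. Lyons, T., Victoir, N.: An extension theorem to rough paths. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **24**, 835–847 (2007)
13. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
14. Petrot, N., Rabbani, M., Khonchaliew, M., Dadashi, V.: A new extragradient algorithm for split equilibrium problems and fixed point problems. J. Inequal. Appl. (2019)
15. Tran, D.Q., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
16. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
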